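\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bPhi}{\bar\Phi}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\crit}{crit}

\title{The exact condition for two-sided inference\\ on the local effective dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local \emph{effective dimension} of a signal in Gaussian white noise is the truncation
level that minimizes a weighted quadratic risk. Belitser showed that it cannot be located
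with bounded error uniformly over $\ell_2$, and that such \emph{two-sided inference} becomes
possible if the risk grows linearly on one side of its minimum. We determine how much growth
is needed. If the normalized excess risk at distance $n$ from the minimum is at least
$\sqrt n\,h(n)$, divided between the two sides in any prescribed proportion, then two-sided
inference is possible if and only if
\[
\int^\infty \frac{1-\Phi(h(t))}{\log(2+h(t))}\,\frac{dt}{t}<\infty .
\]
Otherwise every confidence set of bounded diameter has worst-case coverage zero. We also find
the order of the minimax error probability for slowly growing $h$, and its exact exponent under
linear growth. Finally, we show that the empirical Bayes posterior is governed by the strictly
stronger Kolmogorov--Erd\H os condition, so it does not reach the boundary.
\end{abstract}

\section{Introduction}

Consider the Gaussian sequence model
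\begin{align}
\label{model}
X_i\overset{\rm ind}{\sim}\mathrm N(\theta_i,\varepsilon^2),\qquad i\in\NN=\{1,2,\ldots\},
\end{align}
with an unknown signal $\theta\in\ell_2$ and a known noise level $\varepsilon>0$. Fix $\tau>0$ and put
\begin{align}
\label{risk}
r_\tau(d,\theta)=\sum\nolimits_{i>d}\theta_i^2+\tau d\varepsilon^2,\qquad d\in\NN .
\end{align}
For $\tau=1$ this is the quadratic risk of keeping the first $d$ observations. The local
\emph{effective dimension} $d_\tau=d_\tau(\theta)$ is the smallest minimizer of \eqref{risk}.
We ask over which sets of signals $d_\tau$ can be located with an error that is uniformly
bounded in probability.

This problem of \emph{two-sided inference} was posed by Belitser \cite{Belitser:2024}. He studied
an empirical Bayes posterior for the dimension $D$, whose mode is the penalized selector of
\cite{BM:2001}. Depending on the penalty, it controls either the overshoot or the undershoot of
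$d_\tau$ over all of $\ell_2$. No procedure controls both: there are always two signals for
which the two error probabilities add up to more than $0.16$. Theorem 4 of \cite{Belitser:2024}
gives two-sided control,
\begin{align}
\label{old}
\EE_\theta\PP\big(D\notin[d_\tau-n_1,d_\tau+n_2]\,\big|\,X\big)
\le\alpha^{-1}e^{-\alpha n_2}+\beta^{-1}e^{-\beta n_1},
\end{align}
under a \emph{tail condition} or a \emph{head condition}. These require, respectively,
\begin{align}
\label{tailhead}
\sum_{i=d_\tau+1}^{d_\tau+n}\theta_i^2\le t_0n\varepsilon^2\quad(n\ge N),\qquad\quad
\sum_{i=d_\tau-n+1}^{d_\tau}\theta_i^2\ge t_1n\varepsilon^2\quad(N\le n\le d_\tau),
\end{align}
where $t_0<\tau<t_1$. Each says that the risk grows linearly on one side of $d_\tau$.
The conditions are called minimal in \cite{Belitser:2024}, in the sense that the two signals of
the lower bound only just violate them. The range between linear growth and no growth
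is not treated there.

The closest other work is by Rohde and D\"umbgen \cite{RD:2013}. They construct confidence sets for
the best of finitely many nested models that are valid for all signals. Size is measured there by
the excess risk, with a bound that grows with the number of models and with the minimal risk. We
require a diameter that depends on neither. Iterated logarithms, which appear in our answer, are
familiar from minimax theory for change points and isotonic signals; see \cite{GHZ:2020,VFLR:2023}.

We prove that linear growth is far from necessary, and we give a necessary and sufficient
condition in the form of an integral test (Theorem \ref{th_main}). For example, replace $t_0n$
in the tail condition by $\tau n-K\sqrt{n\log\log n}$. Then two-sided inference is possible if
and only if
\[
K>4\sqrt{1+2\tau},
\]
and the same constant applies to the head condition. When the test fails, the minimax error
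probability equals one for every bound on the diameter. The test differs from the
Kolmogorov--Erd\H os test for the underlying random walk: its integrand is smaller by a factor of
order $h^2\log h$. The posterior of \cite{Belitser:2024} obeys the classical test, so a different
procedure is needed. Under the original conditions \eqref{tailhead} we obtain the exact minimax
error exponent, which is strictly larger than the one given by \eqref{old}.

Several of our tools are borrowed. Selection through pairwise tests follows Birg\'e
\cite{Birge:2006}. The Poisson coupling of noncentral chi-square variables was used for nested
models in \cite{RD:2013}; we combine it with the strong approximation of \cite{KMT:1976}.
Uniform priors on spheres are a standard device for lower bounds, cf.\ \cite{Li:1989}. The second
moment bound for the atoms of a recursively constructed random measure is classical,
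cf.\ \cite{DF:1967}.

Section \ref{sec_construction} introduces the classes of signals and the estimator.
The main results are stated in Section \ref{sec_main}. Section \ref{sec_relation} treats linear
growth and the posterior. All proofs are in Section \ref{sec_proofs}.

\section{Construction of the estimator}
\label{sec_construction}

We first fix notation. Let $\bPhi=1-\Phi$ be the standard normal tail function, $\log_k$ the $k$ times
iterated logarithm, and $\chi^2_n(\lambda)$ a chi-square variable with $n$ degrees of freedom and
noncentrality $\lambda$. Put
\[
\sigma^2=2+4\tau=\operatorname{Var}\chi_1^2(\tau),\qquad F(x)=\frac{\bPhi(x)}{\log(2+x)},\quad x\ge0 .
\]
Throughout, $N\in\NN$, $p\in[0,1]$, $q=1-p$, and $h:[N,\infty)\to[0,\infty)$ is a function such that,
with $\psi(t)=\sqrt t\,h(t)$,
\begin{align}
\label{standing}
h(t)\text{ is nondecreasing},\qquad \psi(t)/t\text{ is nonincreasing},\qquad 2p\sigma\psi(N)\le\tau N .
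\end{align}
We call $h$ \emph{regular} if $h(t)t^{-1/24}$ is nonincreasing for all large $t$.
For $k\in\mathbb Z$ define the \emph{margin}
\begin{align}
\label{phi}
\phi(k)=2p\psi(k)\ \text{ for }k\ge N,\qquad \phi(k)=2q\psi(-k)\ \text{ for }k\le-N,
\end{align}
and $\phi(k)=0$ for $|k|<N$. The class of signals under study is
\begin{align}
\label{class}
\cM=\cM(h,p,N)=\big\{\theta\in\ell_2:\
r_\tau(d,\theta)-r_\tau(d_\tau,\theta)\ge\sigma\varepsilon^2\phi(d-d_\tau)\ \text{ for all }d\in\NN\big\}.
\end{align}
Explicitly, $\theta\in\cM$ means that for $n\ge N$ (and $n<d_\tau$ in the second inequality)
\[
\sum_{i=d_\tau+1}^{d_\tau+n}\frac{\theta_i^2}{\varepsilon^2}\le\tau n-2p\sigma\psi(n),\qquad
\sum_{i=d_\tau-n+1}^{d_\tau}\frac{\theta_i^2}{\varepsilon^2}\ge\tau n+2q\sigma\psi(n).
\]
So $p=1$ gives a pure tail condition, $p=0$ a pure head condition, and $h=0$ the whole of $\ell_2$.
If the last requirement in \eqref{standing} fails, the class is empty.

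\begin{remark}
The head condition in \eqref{tailhead} also covers $n=d_\tau$. This extra inequality only asks that
$|\theta_1|$ be large enough. It changes none of our results, because $\theta_1$ is arbitrary in all
our lower bounds.
\end{remark}

The increments of the process
\[
Y(d)=\sigma^{-1}\sum\nolimits_{i\le d}\big(1+\tau-X_i^2/\varepsilon^2\big)
\]
are unbiased for those of $r_\tau(d,\theta)/(\sigma\varepsilon^2)$. Take two candidates $a<b$ with
$n=b-a\ge N$. For $\theta\in\cM$, the mean of $Y(b)-Y(a)$ is at least $2p\psi(n)$ if $d_\tau=a$, and
at most $-2q\psi(n)$ if $d_\tau=b$. The \emph{midpoint rule} prefers $a$ if
\begin{align}
\label{midpoint}
Y(b)-Y(a)\ge(p-q)\psi(n),
\end{align}
and prefers $b$ otherwise.

Before applying this rule we check each candidate against the values of $Y$ at third points.
For a triple $T=\{j_1<j_2<j_3\}$ and a function $f$ on $T$, define the seminorm $\|f\|_T$ by
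\[
\|f\|_T^2=\frac{(f(j_2)-f(j_1))^2}{j_2-j_1}+\frac{(f(j_3)-f(j_2))^2}{j_3-j_2}.
\]
Let $a,b$ be integers with $n=|a-b|\ge N$ and $H=h(n)\ge2$. An integer $c$ is a \emph{witness} for
$\{a,b\}$ if both $|c-a|$ and $|c-b|$ lie in $[nH^{-3},nH]$. For $a,b\in\NN$, we call $a$
\emph{plausible against} $b$ if, for every witness $c\in\NN$, there is a function $\nu$ on
$T=\{a,b,c\}$ such that
\begin{align}
\label{plausible}
\nu(j)-\nu(a)\ge\phi(j-a)\ \text{ for }j\in T,\qquad\|\nu-Y\|_T\le H+2H^{-1/2}.
\end{align}
If exactly one of $a,b$ is plausible against the other, it \emph{beats} the other. Otherwise the
midpoint rule decides which one beats the other. When $n<N$ or $h(n)<2$, the smaller candidate wins.

Now put $\rho(d)=\sup\{|d'-d|:d'\text{ beats }d\}$, with $\sup\emptyset=0$, and define, for $L\in\NN$,
\begin{align}
\label{estimator}
\hat C_L=\{d\in\NN:\rho(d)<L\},\qquad\hat d=\text{the smallest minimizer of }\rho .
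\end{align}
Of any two candidates one beats the other, so $\hat C_L$ has diameter less than $L$.
If $d_\tau\in\hat C_L$, then $\hat d\in\hat C_L$. Therefore
\begin{align}
\label{inclusion}
\{|\hat d-d_\tau|\ge L\}\subseteq\{d_\tau\notin\hat C_L\}.
\end{align}

\section{Two-sided inference on the local effective dimension}
\label{sec_main}

For $L\in\NN$, the minimax error probability is
\[
\cR(L)=\inf_{\hat C}\sup_{\theta\in\cM}\PP_\theta\big(d_\tau(\theta)\notin\hat C\big),
\]
where the infimum is over all data-dependent, possibly randomized, sets of integers of diameter less
than $L$. We say that \emph{two-sided inference is possible} over $\cM$ if $\cR(L)\to0$ as $L\to\infty$.
Our bounds are expressed through
\begin{align}
\label{J}
J(L)=\bPhi(h(L))+\int_L^\infty F(h(t))\,\frac{dt}{t},\qquad L\ge N .
\end{align}

We begin with a lemma that replaces the noise in $Y$ by a Brownian motion, uniformly in the signal.
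It also explains the constant $\sigma$.

\begin{lemma}
\label{lem_coupling}
Let $Z_i\sim\mathrm N(w_i,1)$ be a finite or infinite independent sequence. Put
$S_n=\sigma^{-1}\sum_{i\le n}(Z_i^2-1-\tau)$ and $m_n=\EE S_n$, and let $\bar m_n$ be the point of
$[-n^{5/9},n^{5/9}]$ nearest to $m_n$. The sequence $(S_n)$ can be realized together with a standard
Brownian motion $W$ so that, for each $n$, with probability at least $1-C_\tau\exp(-c_\tau n^{1/9})$,
\begin{align*}
S_n-W(n)&\ge\bar m_n-n^{1/3}\quad\text{if }m_n\ge-n^{5/9},\\
S_n-W(n)&\le\bar m_n+n^{1/3}\quad\text{if }m_n\le n^{5/9}.
\end{align*}
The constants $C_\tau,c_\tau>0$ depend only on $\tau$.
\end{lemma}

In the next three theorems, $c_*,C_*>0$ are absolute constants. ``Large $L$'' means $L\ge L_0$,
where $L_0$ depends only on $h$, $N$ and $\tau$.

\begin{theorem}[\bf two-sided control]
\label{th_upper}
Let $h$ be regular and $J(N)<\infty$, and let $\hat C_L$ and $\hat d$ be given by \eqref{estimator}.
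Then for all large $L$
\[
\sup_{\theta\in\cM}\PP_\theta\big(|\hat d-d_\tau|\ge L\big)
\le\sup_{\theta\in\cM}\PP_\theta\big(d_\tau\notin\hat C_L\big)\le C_*J(L).
\]
\end{theorem}

\begin{theorem}[\bf lower bound]
\label{th_lower}
If $J(N)=\infty$, then $\cR(L)=1$ for every $L\in\NN$. If $h$ is regular, then
$\cR(L)\ge1-e^{-c_*J(L)}$ for all large $L$.
\end{theorem}

\begin{remark}
The lower bound covers all Bayesian procedures. If $D$ is drawn from any data-dependent distribution,
then $[D-n_2,D+n_1]$ is a randomized set of diameter $n_1+n_2$. Hence
\[
\sup_{\theta\in\cM}\EE_\theta\PP\big(D\notin[d_\tau-n_1,d_\tau+n_2]\,\big|\,X\big)\ge\cR(n_1+n_2+1).
\]
\end{remark}

The two bounds lead to the main result. Its first assertion needs no regularity beyond \eqref{standing}.

\begin{theorem}[\bf exact condition]
\label{th_main}
Two-sided inference is possible over $\cM(h,p,N)$ if and only if
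\begin{align}
\label{test}
\int_N^\infty\frac{\bPhi(h(t))}{\log(2+h(t))}\,\frac{dt}{t}<\infty .
\end{align}
If \eqref{test} fails, then $\cR(L)=1$ for all $L$. If it holds, then a single estimator $\tilde d$
satisfies $\sup_{\theta\in\cM}\PP_\theta(|\tilde d-d_\tau|\ge L)\to0$ as $L\to\infty$. If it holds and
$h$ is regular, then
\[
\tfrac12c_*J(L)\le\cR(L)\le C_*J(L)\quad\text{for all large }L .
\]
\end{theorem}

The answer does not involve $p$: only the sum of the margins on the two sides matters.

\begin{corollary}
\label{cor}
Let $N$ be large enough for \eqref{standing} to hold in the following examples.
\begin{itemize}
\item[\rm(i)] Let $K>0$. Over each of the classes
\begin{gather*}
\Big\{\theta\in\ell_2:\sum_{i=d_\tau+1}^{d_\tau+n}\frac{\theta_i^2}{\varepsilon^2}
\le\tau n-K\sqrt{n\log_2n}\ \text{ for }n\ge N\Big\},\\
\Big\{\theta\in\ell_2:\sum_{i=d_\tau-n+1}^{d_\tau}\frac{\theta_i^2}{\varepsilon^2}
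\ge\tau n+K\sqrt{n\log_2n}\ \text{ for }N\le n<d_\tau\Big\},
\end{gather*}
two-sided inference is possible if and only if $K>4\sqrt{1+2\tau}$.
\item[\rm(ii)] If $h^2(t)=2\log_2t+a\log_3t+b\log_4t$, then two-sided inference is possible over $\cM$
if and only if $a>1$, or $a=1$ and $b>0$.
\end{itemize}
\end{corollary}

\begin{remark}
The proof of Theorem \ref{th_upper} uses the margin only at distances of at least $L^{5/6}$.
Build $\hat d$ for the first class of Corollary \ref{cor}(i), with some $K>4\sqrt{1+2\tau}$.
This one estimator then gives two-sided control over every tail class \eqref{tailhead}, without
knowledge of its parameters. The same holds for the head classes. The exponent $1/24$ in the
definition of regularity has not been optimized, and the $L_0$ given by the proof is very large.
\end{remark}

\section{Relation to linear margins and to the posterior}
\label{sec_relation}

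For a penalty constant $A>1$, the criterion and the empirical Bayes posterior of
\cite{Belitser:2024} are, up to a scaling of the former,
\[
\crit_A(d)=Ad-\sum\nolimits_{i\le d}X_i^2/\varepsilon^2,\qquad
\PP_A(D=d\,|\,X)\propto\exp\{-\tfrac12\crit_A(d)\}.
\]

We first return to linear margins. Let $0<t_0\le\tau\le t_1$ with $t_0<t_1$, and take
\begin{align}
\label{linear}
\psi(t)=\frac{(t_1-t_0)\,t}{2\sigma},\qquad p=\frac{\tau-t_0}{t_1-t_0}.
\end{align}
Then $\cM$ is the tail class \eqref{tailhead} when $t_1=\tau$, and the head class when $t_0=\tau$. Let
\[
I_t(A)=\sup_{x<1}\tfrac12\Big(Ax+\log(1-x)-\frac{tx}{1-x}\Big)
\]
be the Cram\'er transform of $\chi_1^2(t)$. On $[1+t_0,1+t_1]$ the function $I_{t_0}$ increases from
zero and $I_{t_1}$ decreases to zero. They meet at a unique point $A^*$; call their common value $I^*$.

\begin{theorem}[\bf exact exponent]
\label{th_linear}
Assume \eqref{linear}, and let $1+t_0<A<1+t_1$ and $L\ge N$. The set
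\[
\hat C_L^A=\{d\in\NN:\crit_A(d)<\crit_A(d')\text{ whenever }|d'-d|\ge L\}
\]
has diameter less than $L$, and
\[
\sup_{\theta\in\cM}\PP_\theta(d_\tau\notin\hat C_L^A)\le e^{-LI_{t_0}(A)}+e^{-LI_{t_1}(A)}.
\]
Moreover, $L^{-1}\log\cR(L)\to-I^*$ as $L\to\infty$.
\end{theorem}

The constants in \eqref{old} satisfy $\alpha=I_{t_0}(A)$ and $\beta\le I_{t_1}(A)$. For a window
of total length $L=n_1+n_2+1$, the best split in \eqref{old} yields the exponent
$\alpha\beta/(\alpha+\beta)<\min(\alpha,\beta)\le I^*$.

Next we describe what the posterior achieves under sublinear margins. The only useful penalty
is $A=1+\tau$, which is the value excluded from the theorems of \cite{Belitser:2024}.

\begin{theorem}[\bf the posterior]
\label{th_posterior}
Let $h$ be regular and unbounded, and put $\gamma=2\min(p,q)$. If
\begin{align}
\label{KE}
A=1+\tau\qquad\text{and}\qquad\int_N^\infty h(t)\,e^{-\gamma^2h^2(t)/2}\,\frac{dt}{t}<\infty,
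\end{align}
then $\sup_{\theta\in\cM}\EE_\theta\PP_A(|D-d_\tau|\ge L\,|\,X)\to0$ as $L\to\infty$. Otherwise this
supremum equals one for every $L$. Both claims also hold for the probability that the minimizer of
$\crit_A$ is at distance at least $L$ from $d_\tau$.
\end{theorem}

So the posterior fails over both classes of Corollary \ref{cor}(i), whatever $K$ and $A$ are.
In its best case, $p=1/2$, it fails in Corollary \ref{cor}(ii) for $1<a<3$, where $\hat d$ succeeds.

\begin{remark}
Here is the reason for the difference between \eqref{test} and \eqref{KE}. For the minimizer of
$\crit_A$, each dyadic range of distances contains about $h^2$ essentially distinct competitors,
and each wins with probability about $\bPhi(h)$. But if two competitors at comparable distances both
nearly attain the margin, then a third point exposes one of them in \eqref{plausible}. At most one
cluster of competitors survives in every stretch of about $\log h$ dyadic ranges.
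\end{remark}

\section{Proofs}
\label{sec_proofs}

By rescaling we assume $\varepsilon=1$. The normal hazard rate at $x\ge0$ lies between $x$ and $x+1$, so
\begin{align}
\label{hazard}
e^{-s(x+s+1)}\le\bPhi(x+s)/\bPhi(x)\le e^{-xs},\qquad x,s\ge0 .
\end{align}
We also use that $\bPhi(x)\asymp x^{-1}e^{-x^2/2}$ for $x\ge1$, and two classical results.

\smallskip
\noindent(KMT) \cite[Theorem 1]{KMT:1976}. Let $(U_n)$ be a random walk whose steps have mean zero,
variance one and a finite moment generating function near zero. It can be realized together with a
Brownian motion $W$ so that
$\PP(\max_{k\le n}|U_k-W(k)|>C\log n+x)\le Ce^{-cx}$ for all $n$ and $x>0$, where $c,C>0$ depend only
on the law of a step.

\smallskip
\noindent(KE) The Kolmogorov--Erd\H os test for the Gaussian random walk \cite{Feller:1946}. If $g$
is eventually positive and nondecreasing, then $\PP(W(n)>\sqrt n\,g(n)\text{ for infinitely many }n\in\NN)$
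is zero or one according as $\int^\infty g(t)e^{-g^2(t)/2}\,dt/t$ converges or diverges.

\begin{proof}[Proof of Lemma \ref{lem_coupling}]
Let $\Gamma$ be a compound Poisson process with rate $1/2$ and central $\chi^2_2$ jumps, so that
$\EE e^{s\Gamma(\lambda)}=\exp\{\lambda s/(1-2s)\}$ for $s<1/2$. Let $\zeta_i$ be independent standard
normal variables, independent of $\Gamma$. Comparing the moment generating functions of the independent
increments shows that we may take, simultaneously for all $n$,
\begin{align}
\label{poisson}
\sum\nolimits_{i\le n}Z_i^2=\sum\nolimits_{i\le n}\zeta_i^2+\Gamma\Big(\sum\nolimits_{i\le n}w_i^2\Big).
\end{align}
Put $U_n=\sigma^{-1}\big(\sum_{i\le n}\zeta_i^2+\Gamma(\tau n)-(1+\tau)n\big)$. This is a random walk
with standardized $\chi_1^2(\tau)$ steps, and
\[
S_n-U_n=\sigma^{-1}\big(\Gamma(\tau n+\sigma m_n)-\Gamma(\tau n)\big).
\]
Let $V_n$ be the right hand side with $\bar m_n$ in place of $m_n$. It is well defined because $\bar m_n$
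lies between $0$ and $m_n$. Since $\Gamma$ is nondecreasing, $S_n-U_n\ge V_n$ if $m_n\ge-n^{5/9}$, and
$S_n-U_n\le V_n$ if $m_n\le n^{5/9}$.

For $|s|\le1/4$ we have $\log\EE e^{s(\Gamma(\lambda)-\lambda)}\le4\lambda s^2$. Chernoff's bound with
$\lambda=\sigma|\bar m_n|$ and $s=\pm n^{-2/9}/16$ gives
\[
\PP\big(|V_n-\bar m_n|>n^{1/3}/2\big)\le2\exp(-\sigma n^{1/9}/64).
\]
By (KMT), on an extension of the probability space there is a Brownian motion $W$ with
$\PP(|U_n-W(n)|>n^{1/3}/2)\le C'\exp(-c'n^{1/3})$, where $c',C'$ depend only on $\tau$.
The two estimates prove the lemma.
\end{proof}

The upper bound needs one fact about Brownian motion.

\begin{lemma}
\label{lem_triples}
Let $W$ be a two-sided standard Brownian motion and let $h$ be unbounded. For all large $L$, with
probability at least $1-2J(L)$,
\begin{align}
\label{G2}
\|W\|_{\{0,k,l\}}\le h(|k|)+h(|k|)^{-1/2}\quad\text{for all }|k|\ge L
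\text{ and all witnesses }l\text{ for }\{0,k\}.
\end{align}
\end{lemma}

\begin{proof}
Fix $n\ge L$, put $H=h(n)$, and consider $n\le|k|\le2n$. By \eqref{standing}, $H\le h(|k|)\le2H$.
So the triples $T$ in question lie in $[-4nH,4nH]$, and their gaps are at least $n/(8H^3)$.
Round each point $t$ of this interval towards zero to a multiple $t'$ of $nH^{-8}$. This maps $T$ to a
grid triple $T'\ni0$ and multiplies each gap by $1+O(H^{-5})$. There are $O(H^9)$ grid points and
$O(H^{18})$ grid triples containing $0$.

By the reflection principle, $|W(t)-W(t')|\le2\sqrt nH^{-3}$ for all such $t$, except on an event of
probability $O(H^9e^{-2H^2})$. Each $\|W\|_{T'}^2$ has the central $\chi^2_2$ law. Hence
$\|W\|_{T'}\le H+\frac12H^{-1/2}$ for all $T'$, except on an event of probability
$O(H^{18}e^{-H^2/2-\sqrt H/2})$. Outside these two events,
\[
\|W\|_T\le\big(1+O(H^{-5})\big)\|W\|_{T'}+O(H^{-3/2})\le H+H^{-1/2}\le h(|k|)+h(|k|)^{-1/2}
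\]
for large $H$. The two probabilities add up to at most $F(H)$ for large $H$. It remains to sum over
$n=2^jL$, $j\ge0$:
\[
\sum_{j\ge0}F(h(2^jL))\le F(h(L))+\frac1{\log2}\int_L^\infty F(h(t))\,\frac{dt}t\le2J(L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_upper}]
The first inequality is \eqref{inclusion}. For the second, fix $\theta\in\cM$ and identify the candidate
$d_\tau+k$ with the integer $k>-d_\tau$. Put
\[
y(k)=Y(d_\tau+k)-Y(d_\tau),\qquad\mu(k)=\EE_\theta y(k)\ge\phi(k)\ge0 .
\]
We must bound the probability that some $k$ with $|k|\ge L$ beats $0$.

The assumptions give $h(t)\to\infty$ and $h(t)=O(t^{1/24})$. We take $L$ so large that
$L'=L^{5/6}\ge N$ and the following hold:
\begin{itemize}
\item[(a)] on $[L',\infty)$ the function $h(t)t^{-1/24}$ is nonincreasing, $h\ge2$, and
$2\psi(t)+3\sqrt t\le t^{5/9}$;
\item[(b)] $nh(n)^{-3}\ge L'$ and $3h(n)^{7/3}\le n^{1/6}$ for all $n\ge L$.
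\end{itemize}
Let $n=|k|\ge L$ and $H=h(n)$, let $l$ be a witness for $\{0,k\}$, and let $T=\{0,k,l\}$. By (b),
$|l|\ge L'$ and $|l-k|\ge L'$, and every function $f$ with $|f(j)|\le|j|^{1/3}$ on $T$ satisfies
\begin{align}
\label{small}
\|f\|_T\le2\sqrt2\,(nH)^{1/3}(nH^{-3})^{-1/2}\le H^{-1/2}.
\end{align}

\emph{Step 1: a good event.} Apply Lemma \ref{lem_coupling} to $X_{d_\tau+1},X_{d_\tau+2},\ldots$, for
which $S_n=-y(n)$. Apply it independently to $X_{d_\tau},X_{d_\tau-1},\ldots,X_2$, for which $S_n=y(-n)$.
Change the sign of the second Brownian motion and join the two into a two-sided one, $W$. Let $G$ be
the event that \eqref{G2} holds and that, for all $j>-d_\tau$ with $|j|\ge L'$,
\begin{align}
\label{G1a}
y(j)+W(j)&\ge\min\{\mu(j),|j|^{5/9}\}-|j|^{1/3},\\
\label{G1b}
|y(j)+W(j)-\mu(j)|&\le|j|^{1/3}\quad\text{if }\mu(j)\le|j|^{5/9}.
\end{align}
We have $(L')^{1/9}=L^{5/54}$, while $h^2(L)=O(L^{1/12})$ and $1/12<5/54$. So for large $L$,
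\[
\PP(G^c)\le2J(L)+2\sum\nolimits_{n\ge L'}C_\tau e^{-c_\tau n^{1/9}}\le2J(L)+\bPhi(h(L))\le3J(L).
\]

On $G$, the candidate $0$ is plausible against every $k$ with $|k|\ge L$. Indeed, take
$\nu(j)=y(j)+W(j)+|j|^{1/3}$. The first part of \eqref{plausible} follows from \eqref{G1a} and (a),
and the second from \eqref{G2} and \eqref{small}. Thus, on $G$, such a $k$ beats $0$ only if it is
plausible against $0$ and is preferred by the midpoint rule.

From now on we treat $k\ge L$. The argument for $k\le-L$ is the same after a reflection, with $p$ and
$q$ interchanged. If the midpoint rule prefers $k$, then $y(k)\le\phi(k)-\psi(k)$, so on $G$
\begin{align}
\label{lose}
W(k)\ge\psi(k)+\big(\min\{\mu(k),k^{5/9}\}-\phi(k)\big)-k^{1/3}\ge\psi(k)-k^{1/3}.
\end{align}
Taking $l=2k$ in \eqref{G2} gives $W(k)\le\psi(k)+\sqrt{k/h(k)}$, and $k^{1/3}\le\sqrt{k/h(k)}$ by (b).
In view of (a), the first inequality in \eqref{lose} therefore forces $k$ to lie in the nonrandom set
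\[
B=\big\{k\ge L:\ \mu(k)\le\phi(k)+3\sqrt{k/h(k)}\big\}.
\]

\emph{Step 2: competitors at comparable distances.} Call $b,c\in B$ a \emph{conflicting pair} if
\[
1+H^{-2}\le c/b\le H^{1/8},\qquad\text{where }H=h(b).
\]
Put $u=b/c$ and $v=1-u$. Then $u\ge H^{-1/8}$ and $v\ge H^{-2}/2$, and $H\le h(c)\le H^2$ by (a).
Consequently $c$ is a witness for $\{0,b\}$, and $b$ is a witness for $\{0,c\}$. We \emph{mark} the point
$k=b$ if $p\ge u/6$, and the point $k=c$ otherwise. We claim that on $G$ the marked point is not
plausible against $0$.

Suppose it is. Let $\nu$ be the function from \eqref{plausible} on $T=\{0,b,c\}$, and put $z=\nu-\mu$.
By (a), the bound \eqref{G1b} applies at $b$ and $c$. With \eqref{G2} and \eqref{small} it gives
$\|y-\mu\|_T\le h(k)+2h(k)^{-1/2}$. Hence
\begin{align}
\label{z}
\|z\|_T\le2h(k)+4h(k)^{-1/2},\qquad x:=z(0)-z(k)\ge\phi(-k)+\phi(k)=2\sqrt k\,h(k).
\end{align}
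Define $\Delta=z(c)-z(b)$ if $k=b$, and $\Delta=z(b)-z(c)-vx$ if $k=c$. A direct computation shows that
$\|z\|_T^2-x^2/k$ equals $\Delta^2/(vc)$ in the first case and $\Delta^2/(uvc)$ in the second.
By \eqref{z}, this quantity is at most $16h(k)^{1/2}+16/h(k)\le25H$. So in both cases
\begin{align}
\label{Delta_up}
\Delta\le5\sqrt{vcH}.
\end{align}

We now bound $\Delta$ from below. Let $\kappa=13/24$. By (a) and \eqref{standing},
$\psi(c-b)\ge v^\kappa\psi(c)$ and $\psi(b)\ge u\psi(c)$. By concavity,
$v^\kappa-v=v^\kappa(1-(1-u)^{11/24})\ge uv^\kappa/3$. If $k=b$, then $p\ge u/6$ and
\begin{align*}
\Delta\ge\phi(c-b)+\mu(b)-\mu(c)&\ge2p\psi(c)(v^\kappa-v)-3\sqrt{c/H}\\
&\ge\tfrac19u^2v^\kappa\psi(c)-3\sqrt{c/H}.
\end{align*}
If $k=c$, then $p<u/6$. In this case $\mu(c)-\mu(b)\ge-3\sqrt{c/H}$, and
$x\le\sqrt c\,\|z\|_T\le2\psi(c)+4\sqrt{c/H}$. Therefore
\begin{align*}
\Delta\ge\phi(b-c)+\mu(c)-\mu(b)-vx&\ge2\psi(c)(v^\kappa-v-pv^\kappa)-7\sqrt{c/H}\\
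&\ge\tfrac13uv^\kappa\psi(c)-7\sqrt{c/H}.
\end{align*}
In both cases $\Delta\ge\frac19u^2v^\kappa H\sqrt c-7\sqrt{c/H}$. Comparing with \eqref{Delta_up} and
dividing by $\sqrt{vc}$, we get
\[
\tfrac1{10}H^{2/3}\le\tfrac19u^2v^{1/24}H\le5\sqrt H+7/\sqrt{vH}\le15\sqrt H .
\]
This is false for large $L$, since $H\ge h(L)$. The claim is proved.

\emph{Step 3: the remaining competitors.} Let $B^*$ consist of the points of $B$ that are not marked in
any conflicting pair. This set is nonrandom and contains no conflicting pair. On $G$, every $k\ge L$
that beats $0$ lies in $B^*$ and satisfies \eqref{lose}.

Let $b_0=\min B^*$. Given $b_j$, put $H_j=h(b_j)$ and $K_j=[b_j,b_j(1+H_j^{-2})]$, and let $b_{j+1}$ be
the first point of $B^*$ to the right of $K_j$. We stop if there is no such point. The intervals $K_j$
cover $B^*$. As $b_j,b_{j+1}$ are not in conflict, $b_{j+1}>b_jH_j^{1/8}$.

If \eqref{lose} holds for some $k\in K_j$, then $\max_{K_j}W\ge\sqrt{b_j}\,(H_j-1/H_j)$ by (b).
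By the reflection principle and \eqref{hazard}, this event has probability at most
\[
2\bPhi\bigg(\frac{H_j-1/H_j}{(1+H_j^{-2})^{1/2}}\bigg)\le2\bPhi(H_j-2/H_j)\le2e^3\bPhi(H_j).
\]
On $[b_j,b_jH_j^{1/8}]$ we have $h\le\min(H_{j+1},H_j^2)$, so
\[
\int_{b_j}^{b_{j+1}}F(h(t))\,\frac{dt}t\ge\frac{\bPhi(H_{j+1})}{\log(2+H_j^2)}\cdot\frac{\log H_j}8
\ge\frac{\bPhi(H_{j+1})}{24}.
\]
Together with $H_0\ge h(L)$, this gives $\sum_j\bPhi(H_j)\le24J(L)$. Adding the two sides and
$\PP(G^c)$, we obtain the theorem with $C_*=3+96e^3$.
\end{proof}

For the lower bounds, write $\aff(Q_0,Q_1)=\int\min(dQ_0,dQ_1)$ for the affinity of two laws.
The next lemma is standard.

\begin{lemma}
\label{lem_sphere}
Let $0<\lambda_0<\lambda_1$. Let $Q_i$ be the law of $w+\xi$, where $w$ is uniform on
$\{w\in\mathbb R^n:\|w\|^2=\lambda_i\}$ and $\xi$ is an independent standard normal vector. For every $x>0$,
\[
\aff(Q_0,Q_1)\ge\min\big\{\PP(\chi^2_n(\lambda_0)>x),\ \PP(\chi^2_n(\lambda_1)\le x)\big\}.
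\]
\end{lemma}

\begin{proof}
The density of $Q_i$ at $z$ relative to the standard normal law is
$e^{-\lambda_i/2}\Omega(\lambda_i\|z\|^2)$. Here $\Omega(s)=\EE\cosh(\sqrt s\,V)$, and $V$ is one coordinate
of a uniform unit vector. Since $\Omega$ is a power series with positive coefficients, $\log\Omega(e^s)$ is
convex in $s$. So $dQ_1/dQ_0$ is a nondecreasing function of $\|z\|^2$. If its value at $\|z\|^2=x$ is at
least one, the affinity is at least $Q_0(\|z\|^2>x)$. Otherwise it is at least $Q_1(\|z\|^2\le x)$.
\end{proof}

Extend $\psi$ linearly to $[0,N]$, with $\psi(0)=0$. Put $\bar\phi(k)=2p\psi(k)$ and
$\bar\phi(-k)=2q\psi(k)$ for all integers $k\ge0$. Then $\bar\phi\ge\phi$, and \eqref{standing} gives
\begin{align}
\label{lip}
0\le\bar\phi(k+1)-\bar\phi(k)\le\tau/\sigma,\qquad k\ge0 .
\end{align}

\begin{proof}[Proof of Theorem \ref{th_lower}]
Let $L\ge N$ exceed a constant that depends only on $\tau$. Suppose that integers $L\le n_1<\dots<n_m$
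and the numbers $H_j=2+h(n_j)$ satisfy
\begin{align}
\label{scales}
H_j\le n_j^{1/20}\quad(j\ge1),\qquad n_j\ge H_j^8\,n_{j-1}\quad(j\ge2).
\end{align}
In Steps 1--3 we show that
\begin{align}
\label{tree}
\cR(L)\ge1-\exp\Big\{-\tfrac14e^{-5}\sum\nolimits_{j\le m}\bPhi(h(n_j))\Big\}.
\end{align}

\emph{Step 1: the prior.} A \emph{word} is a finite vector $w=(w_1,\ldots,w_\ell)$. Its \emph{profile} is
$R(t)=\sigma^{-1}\sum_{i\le t}(\tau-w_i^2)$, defined at the positions $t=0,\ldots,\ell$. For the signal
$\theta=(\theta_1,w,0,0,\ldots)$, with any fixed $\theta_1$, we have
$r_\tau(1+t,\theta)-r_\tau(1,\theta)=\sigma R(t)$.

For a level $j\le m$, abbreviate $n=n_j$ and $H=H_j$, and put
\begin{gather*}
\delta=\sqrt n/H,\qquad M=\psi(n)+\delta,\qquad n'=\lceil n^{3/4}\rceil,\\
\lambda_0=\tau n-\sigma(2pM+\delta),\qquad\lambda_1=\tau n+\sigma(2qM+\delta).
\end{gather*}
For large $L$ we have $2M+2\delta\le2H\sqrt n\le n^{5/9}$ and $\lambda_0>0$.

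A \emph{link} of level $j$ is a random word made of $n'$ zeros, a block $b\in\mathbb R^n$, and a final
coordinate $\sqrt{\tau n'}$. It carries a fair bit $\omega\in\{0,1\}$. Given $\omega$, the block is uniform
on the sphere $\|b\|^2=\lambda_\omega$, conditioned on the event
\[
E=\Big\{\max_{t\le n}\Big|\sum\nolimits_{i\le t}(b_i^2-\tau)\Big|\le n^{2/3}\Big\}.
\]
Before conditioning, $E^c$ has probability at most $Ce^{-cn^{1/9}}$ with absolute $c,C>0$. To see this,
write $b_i^2=\lambda_\omega\zeta_i^2/\sum_{k\le n}\zeta_k^2$ with independent standard normal $\zeta_i$.
By Chernoff's bound and a union bound, $\max_{t\le n}|\sum_{i\le t}(\zeta_i^2-1)|\le n^{5/9}$ except with
that probability. In that case the maximum in the definition of $E$ is $O(n^{5/9})$.

Across a link, the profile rises by $2pM+\delta$ if $\omega=0$ and falls by $2qM+\delta$ if $\omega=1$.

The word of level $0$ is empty, and its \emph{selected position} is $0$. A word of level $j$ consists of
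two independent words of level $j-1$, its \emph{halves}, with an independent link of level $j$ between
them. Its selected position $x$ is the selected position of the first half if the bit of this link is $0$,
and that of the second half otherwise. Our prior is the law of $\theta=(\theta_1,w,0,\ldots)$, where $w$
is a word of level $m$.

The lengths satisfy $\ell_j=2\ell_{j-1}+n'+n+1$. By \eqref{scales} and induction, $\ell_j\le n(1+H^{-2})$,
because $2\ell_{j-1}\le4nH^{-8}$ and $n'+1\le nH^{-2}/2$. Hence \eqref{standing} gives
\begin{align}
\label{M}
\psi(\ell_j)\le\psi(n)(1+H^{-2})\le M .
\end{align}

\emph{Step 2: the prior is supported by $\cM$.} We show by induction that every word of level $j\ge1$ has
the following properties:
\begin{itemize}
\item[(i)] $R(t)-R(x)\ge\bar\phi(t-x)$ and $R(t)>R(x)$ for all $t\ne x$;
\item[(ii)] $R(0)-R(x)$ and $R(\ell_j)-R(x)$ are at most $2H_j\sqrt{n_j}$.
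\end{itemize}
For $j\ge2$, \eqref{scales} gives $2H_{j-1}\sqrt{n_{j-1}}\le\delta/2$. So by the induction hypothesis,
within each half the profile is smallest at the selected position of that half, and at both ends of the
half it is within $\delta/2$ of this minimum. For $j=1$ this is trivial.

Let $g_0<g_1$ be the end positions of the middle link. For $t$ in the same half as $x$, property (i) is the
induction hypothesis. For $g_0+n'\le t<g_1$, the event $E$ ensures that $R(t)$ exceeds both $R(g_0)$ and
$R(g_1)$ by at least $(\tau n'-2n^{2/3})/\sigma>2M$. One of $g_0,g_1$ lies in the half of $x$, so (i)
follows from \eqref{M}. For the other positions we distinguish the two values of the bit.

If $\omega=0$ and $g_0<t<g_0+n'$, then (i) follows from the bound at $g_0$ and \eqref{lip}, since each zero
raises the profile by $\tau/\sigma$. If $\omega=0$ and $t\ge g_1$, then
\[
R(t)\ge R(g_1)-\delta/2>R(g_0)+2pM\ge R(x)+\bar\phi(t-x).
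\]
If $\omega=1$ and $t<g_0+n'$, then
\[
R(t)\ge R(g_0)-\delta/2>R(g_1)+2qM\ge R(x)+\bar\phi(t-x).
\]
This proves (i). The two quantities in (ii) are at most $\delta/2+(2M+\delta)+\delta/2\le2H\sqrt n$.

By \eqref{lip}, appending zeros preserves (i). So every signal drawn from the prior belongs to $\cM$ and has
$d_\tau=1+x$.

\emph{Step 3: the Bayes error.} Let $a_j$ be the affinity between the two laws, for $\omega=0$ and
$\omega=1$, of the observations on the block of a link of level $j$. Dropping the conditioning on $E$ changes
this affinity by at most $2Ce^{-cn^{1/9}}$. Apply Lemma \ref{lem_sphere} at the point
$n+(\lambda_0+\lambda_1)/2$, which is at distance $\sigma(M+\delta)$ from both chi-square means. Then apply
Lemma \ref{lem_coupling}, in which now $|m_n|\le n^{5/9}$. As $n^{1/3}\le\delta$, we get
\[
a_j\ge\bPhi\big(h(n)+3/H\big)-C_\tau e^{-c_\tau n^{1/9}}-2Ce^{-cn^{1/9}}\ge e^{-5}\bPhi(h(n)).
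\]
The last step holds for large $L$, because $\bPhi(h(n)+3/H)\ge e^{-4}\bPhi(h(n))$ by \eqref{hazard}, and
$h^2(n)\le n^{1/10}$.

The pairs formed by the bit of a link and the observations on its block are independent across links. All
other coordinates of $\theta$ are fixed. So the bits are independent under the posterior $\Pi(\cdot|X)$,
and the numbers $\pi=\Pi(\omega=0|X)$ of different links are independent under the marginal law of $X$.
For a link of level $j$,
\[
\EE\big[\pi^2+(1-\pi)^2\big]\le\EE\max(\pi,1-\pi)=1-a_j/2 .
\]
The posterior law of the selected position is a mixture of the corresponding laws in the two halves. These
have disjoint supports and receive the weights $\pi$ and $1-\pi$. Induction on the level therefore gives
\[
\EE\sum\nolimits_d\Pi(d_\tau=d\,|\,X)^2\le\prod\nolimits_{j\le m}(1-a_j/2).
\]
The $2^m$ possible values of $d_\tau$ are separated from each other by links, whose lengths exceed $L$.
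A set $\hat C$ of diameter less than $L$ contains at most one of them. So its coverage probability, averaged
over the prior, is at most
\[
\EE\max_d\Pi(d_\tau=d\,|\,X)\le\prod\nolimits_{j\le m}(1-a_j/2)^{1/2}
\le\exp\Big\{-\tfrac14\sum\nolimits_{j\le m}a_j\Big\}.
\]
This proves \eqref{tree}.

\emph{Step 4: choice of the scales.} Put $s_0=L$, $G_i=2+h(s_i)$ and $s_{i+1}=\lceil s_iG_i^{16}\rceil$.
Since $s_{i+1}\le s_iG_i^{17}$ and $F$ is decreasing,
\begin{align}
\label{series}
J(L)\le\bPhi(h(s_0))+\sum\nolimits_{i\ge0}17F(h(s_i))\log G_i\le18\sum\nolimits_{i\ge0}\bPhi(h(s_i)).
\end{align}
Call $i$ \emph{good} if $G_i\le s_i^{1/20}$ and either $i=0$ or $G_i\le G_{i-1}^2$. A good $i\ge1$ has
$s_i\ge G_i^8s_{i-1}$. Thus any finite collection of $s_i$ with good indices satisfies \eqref{scales}, and
\eqref{tree} holds with the sum taken over all good indices.

The other indices contribute a finite amount to the last series in \eqref{series}. Indeed, $G_i>s_i^{1/20}$
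implies $G_i>2^{i/20}$, and the $r$-th index with $G_i>G_{i-1}^2$ has $G_i\ge2^r$. So $J(N)=\infty$ implies
$\cR(L)=1$ for all large $L$. As $\cR$ is nonincreasing, this holds for all $L$.

If $h$ is regular and $L$ is large, then $G_i\le s_i^{1/20}$ and $G_i\le G_{i-1}^{1+17/24}$, so every index is
good. Now \eqref{tree} and \eqref{series} give the second claim with $c_*=e^{-5}/72$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
Condition \eqref{test} means $J(N)<\infty$, and it implies $h(t)\to\infty$ and $J(L)\to0$. By Theorems
\ref{th_upper} and \ref{th_lower}, it only remains to construct $\tilde d$ when \eqref{test} holds and $h$ is
not regular. Choose $N_1\ge N$ with $h(N_1)\ge1$. Put $\tilde h=h$ on $[N,N_1]$ and
\[
\tilde h(t)=\inf_{N_1\le s\le t}\big\{h(s)+\tfrac1{24}\log(t/s)\big\},\qquad t\ge N_1 .
\]
This function is nondecreasing and does not exceed $h$. For $N_1\le t\le t'$,
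\[
\tilde h(t')\le\tilde h(t)+\tfrac1{24}\log(t'/t)\le\tilde h(t)(t'/t)^{1/24},
\]
so $\tilde h$ is regular and satisfies \eqref{standing}. With $s_i=N_1e^i$ we have
$\tilde h(s_i)\ge\min_{0\le k\le i}\{h(s_k)+(i-k-1)_+/24\}$. By \eqref{hazard}, $F(x+s)\le e^{-s}F(x)$ for
$x\ge1$ and $s\ge0$. Therefore
\[
\sum_{i\ge0}F(\tilde h(s_i))\le\sum_{k\ge0}F(h(s_k))\sum_{r\ge0}e^{-(r-1)_+/24}<\infty,
\]
and $\tilde h$ satisfies \eqref{test}. Since $\cM(h,p,N)\subseteq\cM(\tilde h,p,N)$, Theorem \ref{th_upper}
applied to $\tilde h$ provides the estimator.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $F(x)\asymp e^{-x^2/2}/(x\log x)$ as $x\to\infty$. The classes in (i) correspond to
$h(t)=K(2\sigma)^{-1}\sqrt{\log_2t}$, with $p=1$ and $p=0$. In (i) and (ii), $1/F(h(t))$ is then of the order
\[
(\log t)^{K^2/(8\sigma^2)}(\log_2t)^{1/2}\log_3t\qquad\text{and}\qquad
\log t\,(\log_2t)^{(1+a)/2}(\log_3t)^{1+b/2},
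\]
respectively. Apply \eqref{test}, noting that $8\sigma^2=16(1+2\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_linear}]
Two points at distance at least $L$ cannot both belong to $\hat C_L^A$. If $d_\tau\notin\hat C_L^A$, then for
some $n\ge L$
\[
\sum_{i=d_\tau+1}^{d_\tau+n}X_i^2\ge An,\qquad\text{or}\qquad
n<d_\tau\ \text{ and }\sum_{i=d_\tau-n+1}^{d_\tau}X_i^2\le An .
\]
By \eqref{poisson}, the first sum is at most $U_n=\sum_{i\le n}\zeta_i^2+\Gamma(t_0n)$, simultaneously for all
$n\ge N$. This is a random walk with $\chi_1^2(t_0)$ steps. Let $\Lambda(s)=\log\EE e^{sU_1}$, and choose $s>0$
with $sA-\Lambda(s)=I_{t_0}(A)$. If $U_n\ge An$ for some $n\ge L$, then the martingale $e^{sU_n-n\Lambda(s)}$
reaches the level $e^{LI_{t_0}(A)}$. By Doob's maximal inequality this has probability at most
$e^{-LI_{t_0}(A)}$. The second sum dominates a walk with $\chi^2_1(t_1)$ steps, and the same argument applies
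with $s<0$. This proves the first claim. Taking $A=A^*$ gives $\cR(L)\le2e^{-LI^*}$.

For the converse, fix $m\in\NN$ and put $k=\lceil L/m\rceil$. For $\omega\in\{0,1\}$ consider the random signal
\[
\theta^{\omega}=\big(\theta_1,\underbrace{0,\ldots,0}_{m},b^{(1)},\ldots,b^{(k)},
\omega\sqrt{(m+2)t_1},0,0,\ldots\big),
\]
where the $b^{(i)}$ are independent and uniform on $\{b\in\mathbb R^m:\|b\|^2=mt_\omega\}$.

For $\omega=0$, the coordinates $2,\ldots,n+1$ meet at most $n/m$ blocks, so their squares add up to at most
$t_0n$. Hence $\theta^0\in\cM$ and $d_\tau(\theta^0)=1$. For $\omega=1$, put $d=(k+1)m+2$. For $1\le n<d$, the
squares of the $n$ coordinates ending at $d$ add up to at least $(m+2)t_1+(n-1-m)t_1>t_1n$. Hence
$\theta^1\in\cM$ and $d_\tau(\theta^1)=d$.

A set of diameter less than $L$ cannot contain both $1$ and $d$. So $\cR(L)$ is at least half the affinity of the
two marginal laws of $X$. The affinity of product measures is at least the product of the affinities. Thus
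$\cR(L)\ge\frac12a'_ma_m^k$, where $a'_m>0$ comes from coordinate $d$ and $a_m$ is the affinity for one block.
It follows that
\[
\liminf_{L\to\infty}L^{-1}\log\cR(L)\ge m^{-1}\log a_m .
\]
Lemma \ref{lem_sphere} with $x=mA^*$ and Cram\'er's large deviation theorem give
$\liminf_{m\to\infty}m^{-1}\log a_m\ge-I^*$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_posterior}]
Suppose first that \eqref{KE} holds. Then $\gamma>0$ and $\crit_A=\sigma Y$. Define $y$, $\mu$ and $W$ as in the
proof of Theorem \ref{th_upper}. The function $g=\gamma(h-1/h)$ has a convergent integral in (KE). So, with
probability tending to one as $L\to\infty$, uniformly in $\theta\in\cM$, both \eqref{G1a} and
$W(k)\le\sqrt{|k|}\,g(|k|)$ hold at all $k>-d_\tau$ with $|k|\ge L$. Since $\mu(k)\ge\gamma\psi(|k|)$, on this
event and for large $L$
\[
y(k)\ge\gamma\sqrt{|k|}/h(|k|)-|k|^{1/3}\ge|k|^{1/3},\qquad|k|\ge L .
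\]
Then the minimizer of $\crit_A$ is at distance less than $L$ from $d_\tau$. Also
$\PP_A(|D-d_\tau|\ge L\,|\,X)\le2\sum_{n\ge L}e^{-\sigma n^{1/3}/2}$, which tends to zero.

Suppose now that \eqref{KE} fails. Define nonnegative sequences $w^+$ and $w^-$ by
\[
\sum\nolimits_{i\le n}(w_i^+)^2=\tau n-\sigma\bar\phi(n),\qquad
\sum\nolimits_{i\le n}(w_i^-)^2=\tau n+\sigma\bar\phi(-n)+1,\qquad n\ge1 .
\]
By \eqref{lip} these exist, and for every $m$ the signals
\[
\theta^+=(\theta_1,w_1^+,\ldots,w_m^+,0,\ldots),\qquad\theta^-=(\theta_1,w_m^-,\ldots,w_1^-,0,\ldots)
\]
belong to $\cM$, with $d_\tau(\theta^+)=1$ and $d_\tau(\theta^-)=m+1$. Under $\theta^\pm$, the sequence
$\crit_A(d_\tau)-\crit_A(d_\tau\pm n)$, $n\le m$, has the law of
\[
Q_n^\pm=\pm\sum\nolimits_{i\le n}\big((Z_i^\pm)^2-A\big),\qquad
Z_i^\pm\overset{\rm ind}{\sim}\mathrm N(w_i^\pm,1).
\]
By Lemma \ref{lem_coupling} and the Borel--Cantelli lemma, there are Brownian motions $W^\pm$ such that,
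almost surely,
\[
Q_n^\pm/\sigma=W^\pm(n)-\bar\phi(\pm n)\pm(1+\tau-A)n/\sigma+O(n^{1/3}).
\]

For one of the two signs, $\sup_nQ_n^\pm=\infty$ almost surely. If $A\ne1+\tau$, the linear term gives this.
If $A=1+\tau$, choose the sign for which $\bar\phi(\pm n)=\gamma\psi(n)$. Then apply the divergent case of (KE),
with $g=\gamma(h+1/h)$ if $\gamma>0$ and with $g=1$ if $\gamma=0$, and note that $n^{1/3}=o(\sqrt n/h(n))$.

For this sign, consider the ratio
\[
\frac{\sum_{|d-d_\tau|<L}\exp\{\frac12(\crit_A(d_\tau)-\crit_A(d))\}}
{\max_{n\le m}\exp\{\frac12(\crit_A(d_\tau)-\crit_A(d_\tau\pm n))\}} .
\]
The law of the numerator is the same for all $m\ge L$, and the denominator tends to infinity in probability as
$m\to\infty$. So the ratio tends to zero in probability. It bounds $\PP_A(|D-d_\tau|<L\,|\,X)$ from above. When it
is less than one, the minimizer of $\crit_A$ is at distance at least $L$ from $d_\tau$. Both claims follow.
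\end{proof}

\end{document}
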